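# The Price of Compression under Continual Observation: Tight Memory–Error Trade-offs for Dictionary-Oblivious Private Synopses

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressive mechanism of Li, Zhang, Winslett and Yang maintains a short private synopsis of a time series of length $T$. The synopsis is built without knowing the representation in which the data are sparse, and at every moment the whole past can be reconstructed from the current synopsis alone. We determine the smallest $\ell_2$ error of any mechanism with these two properties, linear or not.

Suppose the data have polynomially bounded entries and are $S$-sparse in an arbitrary dictionary of at most $T$ atoms. Suppose the synopsis or the memory has $M$ bits, where $S^2\log^4T\le M\le T$. For $1/T\le\epsilon\le1$, the optimal error is
$$\Theta\!\left(\frac{\sqrt S\,\log^{3/2}T}{\epsilon\sqrt{\log M}}\right)$$
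under $\epsilon$-differential privacy, under pan-privacy, and under $(\epsilon,\delta)$-differential privacy with $\delta\le\epsilon/T$. Under $\rho$-zero-concentrated privacy, for $S\ge2$ and $T^{-2}\le\rho\le1$, it is $\Theta(\sqrt S\log T/\sqrt{\rho\log M})$, even if only orthonormal bases are allowed. For constant $S$, error $O(\log T/\epsilon)$ is attainable with $O(\log^2T)$ bits in a single private release, but requires $T^{\Omega(1)}$ bits under continual observation.

## 1 Introduction

> *To think is to forget differences, generalize, make abstractions.*
>
> J. L. Borges, *Funes the Memorious*

Hospitals, network operators and search engines record sensitive counts for years. They would like to publish a short summary of this history, keep it current, and let each analyst choose later how to model it. Differential privacy [8] then has to hold for all versions of the summary together.

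Li, Zhang, Winslett and Yang [19] proposed compressive sensing for this task. Their *compressive mechanism* adds noise to a few random linear measurements. The measurements do not depend on the sparse basis, which is needed only for decoding. For a single release of length $T$ and constant sparsity, they obtain error $O(\log T/\epsilon)$. They also give a version for continual observation, called CMCO, and they ask for lower bounds and for the effect of other privacy definitions.

For a single release, a standard packing argument [16] matches their bound. The continual problem is harder, because each obvious source of difficulty is harmless alone. One private release can be compressed at no cost in error. With unlimited storage, continual observation also costs nothing, since every entry can be perturbed once and kept. Any further lower bound must therefore use privacy and memory together.

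This paper finds the exact cost of combining them. We consider mechanisms that do not know the analyst's dictionary and whose current synopsis suffices for reconstruction. For $S^2\log^4T\le M\le T$, a limit of $M$ bits multiplies their optimal error by
$$\Theta\big(\sqrt{\log T/\log M}\big).$$
The lower bound is unconditional. It holds for arbitrary nonlinear mechanisms with unlimited time and free public randomness. For $(\epsilon,\delta)$-privacy it uses non-orthogonal dictionaries, and for concentrated privacy it uses only orthonormal bases. A pan-private linear sketch attains both bounds.

The reason for the cost is that a small synopsis cannot reuse old noise. Given the data, the synopsis at the end of a long period is almost independent of what was published during a typical short part of that period. To remain informative about that part, it must spend privacy budget on it again. This happens at about $\log T/\log M$ time scales.

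The main difficulty is to add up these losses for $\epsilon$-privacy. The events that reveal the full loss have probability $T^{-\Omega(1)}$, whereas independence holds only up to an error $1/\mathrm{poly}(M)$. We resolve this by reweighting the outcomes one scale at a time, while keeping the average weight within every period bounded.

Section 2 reviews earlier work and Section 3 collects background. Section 4 defines the problem. Section 5 gives the mechanism and Section 6 the lower bounds. Section 7 lists open questions. The proofs are in the appendix.

## 2 Related Work

### 2.1 Differential Privacy

Continual observation and the tree mechanism are due to [9, 5], and pan-privacy to [10]. Private linear sketches have been studied for single releases [20, 21] and under continual observation [13].

Continual counting has strong lower bounds [17], and Bairaktari, Dahl and Larsen [2] recently proved the tree mechanism optimal for it. Those bounds concern fixed linear queries and hold for every memory size. Here the mechanism may choose what to measure, and the overhead disappears when memory is large.

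The closest results in spirit are memory lower bounds caused by privacy. Dinur, Stemmer, Woodruff and Zhou [7] prove one under cryptographic assumptions. Epasto, Lyu and Manurangsi [12] prove unconditional ones for user-level privacy. Our bounds concern a unit change in the stream, and they give the trade-off with error up to constant factors.

Several ideas in our proofs have precedents. Charging a cost at geometrically spaced time scales is familiar from dynamic data structures [3, 14]. Privacy attacks that follow a tree appear in [15, 2]. Our weights form a truncated multiplicative cascade in the spirit of [18]. Laplace noise on the input is also used to obtain pure privacy, for query release, by Zou [24].

### 2.2 Compressive Sensing

Random measurements serve redundant dictionaries as well as orthonormal bases [22]. Restricted isometries for block-diagonal matrices are studied in [11]. Noise added before measurement is amplified by compression, an effect called *noise folding* [1]. This is why sketching a stream of individually perturbed entries does not solve our problem.

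## 3 Preliminaries

### 3.1 Notation

Logarithms are binary unless written $\ln$, and $[1,n]=\{1,\dots,n\}$. The $u$-th unit vector is $\mathbf e_u$, and $a_+=\max(a,0)$. Mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ are in nats. We use their standard properties [6]. All implied constants are absolute, and $T$ exceeds a sufficiently large absolute constant.

### 3.2 Compressive Sensing

A *dictionary* at time $t$ is a matrix $\Psi$ with $t$ rows and at most $T$ columns, called *atoms*. The set $X_S(\Psi)$ consists of all linear combinations of at most $S$ atoms. Orthonormal bases are a special case.

Let $\Phi\in\{\pm1\}^{k\times T}$ have independent uniform entries, and let $\Phi_i$ be its $i$-th column. For a partition $\mathcal P$ of $[1,t]$, define
$$B_{\mathcal P}v=\Big(k^{-1/2}\sum_{i\in I}v[i]\Phi_i\Big)_{I\in\mathcal P}.$$
We need the following standard estimate.

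**Lemma 1.** *There is $c>0$ such that, for every $\mathcal P$ and every $r$-dimensional subspace $V\subseteq\mathbb R^t$, with probability at least $1-2\cdot9^re^{-ck}$,*
$$\tfrac12\|v\|_2^2\le\|B_{\mathcal P}v\|_2^2\le\tfrac32\|v\|_2^2\qquad\text{for all }v\in V.$$

**Proof:** In Appendix A. □

### 3.3 Differential Privacy

Streams $D,D'$ are *neighbors* if $\|D-D'\|_1\le1$. Write $P_D$ for the law of everything published on input $D$. A mechanism is *$(\epsilon,\delta)$-differentially private* if
$$P_D(A)\le e^\epsilon P_{D'}(A)+\delta$$
for all neighbors and all events $A$. It is *$\epsilon$-pan-private* if this holds with $\delta=0$ when the internal state after any one fixed step is also revealed.

A mechanism is *$\rho$-zero-concentrated private* ($\rho$-zCDP) if, for all neighbors and all $a>1$, the order-$a$ Rényi divergence of $P_D$ from $P_{D'}$ is at most $\rho a$. We use two facts from [4].

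- Adding $\mathcal N(0,s^2\,\mathrm{Id})$ to a function of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.
- For inputs joined by a path of $w$ neighboring steps, the zCDP bound holds with $w^2\rho$ in place of $\rho$.

Throughout, $1/T\le\epsilon\le1$ and $T^{-2}\le\rho\le1$.

## 4 Problem Definition

As in [19], the input is a time series. We take $D\in[-T^2,T^2]^T$ and write $D_t$ for its first $t$ entries. A random string $\omega$, independent of the data, is public and free of charge. It plays the role of the measurement matrix.

At step $t$ the mechanism reads $D[t]$ and publishes a finite bit string $Y_t$, the *synopsis*. The law of $(\omega,Y_1,\dots,Y_t)$ therefore depends only on $D_t$. Privacy applies to the whole transcript $(\omega,Y_1,\dots,Y_T)$.

**Definition 1.** A mechanism has *error $\alpha$ at sparsity $S$* if, for every $t$ and every dictionary $\Psi$, there is a decoder $(\omega,Y_t)\mapsto D_t^*$ such that
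$$\Pr\big[\|D_t^*-D_t\|_2\le\alpha\big]\ge0.99\qquad\text{whenever }D_t\in X_S(\Psi).$$
It has error $\alpha$ *for orthonormal bases* if this is required only for orthonormal $\Psi$.

The decoder may depend on $\Psi$, but the mechanism may not. This is the sense in which the synopsis is dictionary-oblivious.

**Definition 2.** A mechanism is *$M$-compact* if at least one of the following holds:

- every synopsis takes at most $2^M$ values;
- apart from $\omega$ and the clock, the mechanism keeps at most $M$ bits between consecutive steps.

Our lower bounds need only one of these conditions. Our mechanism satisfies both.

**Example 1.** A curator with unlimited storage publishes a private feed of traffic counts. An archive follows the feed and keeps $M$ bits, so that analysts can later fit dictionaries of their choice. The successive contents of the archive form an $M$-compact private mechanism. The lower bounds apply however the feed and the archive are designed.

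Table 1 compares the bounds. The proof for CMCO in [19] gives each of its $k=\Theta(S\log(T/S))$ counters the full budget. Dividing the budget among them multiplies the error by $k$, and the table includes this factor.

**Table 1.** Reconstruction error. The last three rows assume $S^2\log^4T\le M\le T$.

| Setting | Error |
|---|---|
| CMCO [19] | about $S\log^{5/2}T/\epsilon$ |
| Optimal with $M$ bits, $0\le\delta\le\epsilon/T$ | $\Theta\big(\sqrt S\log^{3/2}T/(\epsilon\sqrt{\log M})\big)$ |
| The same, with $M=T^{\Omega(1)}$ | $\Theta(\sqrt S\log T/\epsilon)$ |
| Optimal with $M$ bits, $\rho$-zCDP, $S\ge2$ | $\Theta\big(\sqrt S\log T/\sqrt{\rho\log M}\big)$ |

## 5 Block Compressive Mechanism

### 5.1 Mechanism Design

Let $S\le\sqrt T$ and fix an integer $2\le b\le T$. Set
$$h=\lceil\log(T+1)/\log b\rceil,\qquad k=\lceil CS\log T\rceil,$$
where $C$ is a large constant. The public randomness is the matrix $\Phi$ of Section 3.2.

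The *blocks* are the intervals $((i-1)b^j,ib^j]$ with $0\le j<h$. The base-$b$ expansion of $t$ partitions $[1,t]$ into a set $\mathcal P_t$ of at most $(b-1)h$ blocks. Each of them belongs to $\mathcal P_{t-1}$ or ends at $t$.

Two choices distinguish the mechanism from CMCO. First, the sketches of the blocks in $\mathcal P_t$ are decoded jointly and are never added together, so their noise does not accumulate. Second, the counters receive Gaussian noise, and pure privacy comes from a very rare perturbation of the input.

For pure privacy, put
$$\lambda=14T/\epsilon,\qquad\sigma=\lambda\sqrt{\ln T}.$$
Let $\eta_1,\dots,\eta_T$ be independent. Each is $0$ with probability $1-T^{-2}$, and is otherwise drawn from the distribution $\pi_i=\tanh(\frac1{2\lambda})\,e^{-|i|/\lambda}$ on $\mathbb Z$. For zCDP, put $\sigma=T\sqrt{2/\rho}$ and $\eta_t=0$.

The vectors $\gamma_I,\gamma'_I$ below are independent draws from $\mathcal N(0,hk\sigma^2\,\mathrm{Id}_k)$. Counters are kept modulo $T^5$.

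**Algorithm 1: Block Compressive Mechanism**

**Input at time $t$:** $D[t]$. **Output at time $t$:** $Y_t$.

1. Compute $a_t=\lfloor TD[t]\rfloor+\eta_t$.
2. For every block $I$ that starts at $t$, initialize $k$ counters to $\lfloor\gamma_I\rfloor$.
3. Add $a_t\Phi_t$ to the counters of each of the $h$ blocks containing $t$.
4. For every block $I$ that ends at $t$, add $\lfloor\gamma'_I\rfloor$ to its counters.
5. Publish the counters of the blocks in $\mathcal P_t$. Keep these and the counters of unfinished blocks, and erase everything else.

The decoder takes the residues of least absolute value and divides them by $T\sqrt k$, obtaining a vector $y$. It returns a point $D_t^*\in X_S(\Psi)$ minimizing $\|y-B_{\mathcal P_t}D_t^*\|_2$.

### 5.2 Analysis

**Lemma 2.** *Algorithm 1 is $\epsilon$-pan-private with the first choice of noise, and $\rho$-zCDP with the second.*

**Proof:** In Appendix B. □

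**Lemma 3.** *For every stream, time $t$ and dictionary $\Psi$, with probability at least $1-3/T$,*
$$\|D_t^*-D_t\|_2=O\Big(\operatorname{dist}(D_t,X_S(\Psi))+\frac\sigma T\sqrt{hS\log T}\Big).$$

**Proof:** In Appendix C. □

**Theorem 1.** *Let $S^2\log^4T\le M\le T$. There is an $\epsilon$-pan-private mechanism whose memory and synopses have at most $M$ bits and whose error at sparsity $S$ is*
$$O\!\left(\frac{\sqrt S\log^{3/2}T}{\epsilon\sqrt{\log M}}\right).$$
*There is also a $\rho$-zCDP mechanism of the same size with error $O(\sqrt S\log T/\sqrt{\rho\log M})$.*

**Proof:** Algorithm 1 keeps at most $bh$ blocks, which take $O(bS\log^3T)$ bits. The hypothesis gives $S\log^3T\le M^{3/4}$, so $b=\lfloor M^{1/5}\rfloor$ fits within $M$ bits. Then $h=O(\log T/\log M)$, and Lemmas 2 and 3 apply. □

### 5.3 Discussion

An update touches $O(hk)$ counters. Decoding by exhaustive search takes time $T^{O(S)}$, which is polynomial for the constant sparsity considered in [19].

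For a single release, one block suffices. The same proofs with $h=1$ give error $O(\sqrt S\log T/\epsilon)$ from $O(S\log^2T)$ bits. Without privacy, one running sketch of that size gives error $O(1)$ at every time.

## 6 Lower Bounds

### 6.1 Construction

Fix an $M$-compact mechanism, where $M$ is an integer with $\log T\le M\le T$. Let $S\le\sqrt T$. In this section and in Appendices D–H, set
$$g=\min\{M,\lfloor T^{1/100}\rfloor\},\qquad b=g^{20},\qquad h=\Big\lfloor\frac{\log T}{60\log g}\Big\rfloor .$$
These parameters satisfy
$$\log g=\Theta(\log M),\qquad\frac{\log T}{120\log g}\le h\le g,\qquad b^h\le T^{1/3}.\tag{1}$$
Also $g\ge\log T$, so $g$ is large. If $g<M$, then $h=1$.

Our inputs consist of $n=n_0b^h$ consecutive *sites* followed by zeros. A site holds one or two stream entries, and $n_0\le T^{0.6}$.

For $0\le j\le h$, divide the sites into consecutive *level-$j$ blocks* of $n_0b^j$ sites. A block of positive level has $b$ children. Let $I_j(u)$ be the level-$j$ block containing site $u$. For a block $I$, define:

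- $Y_I$, the synopsis published at its last step;
- $\mathcal F_I^-$, the $\sigma$-field generated by $\omega$ and the synopses published before $I$ starts;
- $\mathcal F_I$, the $\sigma$-field generated by $\omega$ and the synopses up to and including $Y_I$.

Write $\mathcal G_{u,j}=\mathcal F^-_{I_{j-1}(u)}$. *Inputs that differ only at site $u$ induce the same law on $\mathcal G_{u,j}$*, because that site has not yet been read.

**The inputs for $(\epsilon,\delta)$-privacy.** Put
$$w=\lfloor1/\epsilon\rfloor,\qquad N=\Big\lfloor\frac{\log T}{10^4}\Big\rfloor,\qquad m=S\Big\lfloor\frac{\log T}{2\log g}\Big\rfloor,\qquad n_0=mg.$$
Divide every level-0 block into $m$ *groups* of $g$ sites.

Let $p:\mathbb Z_{4N}\to\mathbb Z^2$ list the integer points on the boundary of $[0,N]^2$ in cyclic order. Consecutive points differ by one in a single coordinate, and $\|p(a+2N)-p(a)\|_2\ge N$ for every $a$.

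For $x\in\mathbb Z_{4N}^n$, the stream $D(x)$ holds the two entries $w\,p(x_u)$ at site $u$. We write $P_x$ and $\mathbb E_x$ for the mechanism run on $D(x)$. The symbol $\operatorname{avg}$ denotes a uniform average, over $x$ and $u$ unless indicated otherwise.

If the mechanism is $(\epsilon,\delta)$-private with $\delta\le\epsilon/T$, then $w$ applications of the definition give
$$\mathbb E_{x\pm\mathbf e_u}f\le3\,\mathbb E_xf+3/T\qquad(0\le f\le1).\tag{2}$$

### 6.2 Analysis

Compactness enters only through the next lemma. For an input $z$ and a child $J$ of $I$, let $\Delta_{z,J}$ be the total variation distance between the conditional laws of $Y_I$ given $\mathcal F_J$ and given $\mathcal F_J^-$, both under $P_z$.

**Lemma 4.** *If $h\ge2$, then for every input $z$ and every block $I$ of positive level,*
$$\frac1b\sum_{J\text{ child of }I}\mathbb E_z\Delta_{z,J}\le2g^{-9}.$$

**Proof:** In Appendix D. □

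An accurate mechanism provides, at every level, a test that locates a changed site within its group.

**Lemma 5.** *Suppose the mechanism has error $\alpha\le wN\sqrt m/10$ at sparsity $S$. Then for each $j\in[1,h]$ there are functions $\psi_{x,u,j}\in[0,1]$ of $(\omega,Y_{I_j(u)})$ such that*
$$\operatorname{avg}\mathbb E_x\psi_{x,u,j}=1/g,\qquad\operatorname{avg}\mathbb E_{x+2N\mathbf e_u}\psi_{x,u,j}\ge0.97 .$$

**Proof:** In Appendix E. □

The central lemma says that all levels draw on one budget. It holds although the mechanism may correlate its noise across levels in any way that compactness permits.

**Lemma 6.** *Assume (2). Let $\phi_{x,u,j}\in[1,g]$ be arbitrary functions of $(\omega,Y_{I_j(u)})$. Then*
$$\sum_{j=1}^h\operatorname{avg}\,\mathbb E_x\ln\frac{\mathbb E_{x+\mathbf e_u}[\phi_{x,u,j}\mid\mathcal G_{u,j}]}{\mathbb E_x[\phi_{x,u,j}\mid\mathcal G_{u,j}]}\le9 .$$

**Proof:** In Appendix F. □

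By Lemma 5, a path of $2N$ steps at one site gains about $\ln g$ at each of the $h$ levels. By Lemma 6, each step gains at most $9$ over all levels together. This forces $N\gtrsim h\ln g$, which our choice of $N$ violates.

**Theorem 2.** *Let $1\le S\le\sqrt T$, $\log T\le M\le T$ and $0\le\delta\le\epsilon/T$. Every $M$-compact $(\epsilon,\delta)$-differentially private mechanism has error*
$$\Omega\!\left(\frac{\sqrt S\log^{3/2}T}{\epsilon\sqrt{\log M}}\right)$$
*at sparsity $S$, in the sense of Definition 1.*

**Proof:** In Appendix G. □

**Theorem 3.** *Let $2\le S\le\sqrt T$ and $\log T\le M\le T$. Every $M$-compact $\rho$-zCDP mechanism has error $\Omega(\sqrt S\log T/\sqrt{\rho\log M})$ at sparsity $S$, even for orthonormal bases.*

**Proof:** In Appendix H. □

Theorems 1–3 together give the last three rows of Table 1.

### 6.3 Discussion

Li et al. call a mechanism *universal* when its error is $O(\log T/\epsilon)$. For constant $S$, Theorem 2 shows that a dictionary-oblivious mechanism with error $K\log T/\epsilon$ under continual observation needs $T^{\Omega(1/K^2)}$ bits, for each fixed $K$. By Section 5.3, $O(\log^2T)$ bits suffice if either privacy or continual release is dropped. The gap in memory is exponential.

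When $h=1$, the proofs do not use compactness. The lower bounds for $M=T$ therefore hold for mechanisms of unlimited size.

The results also address the question in [19] about other privacy definitions. In this model, allowing $\delta\le\epsilon/T$ gains at most a constant factor, and pan-privacy costs at most a constant factor. Concentrated privacy with $\rho=\epsilon^2$ gains a factor of order $\sqrt{\log T}$.

## 7 Concluding Remarks

We have determined how the error of a continually released, dictionary-oblivious private synopsis depends on its size, for $S^2\log^4T\le M\le T$.

Three questions remain. Theorem 2 uses non-orthogonal dictionaries, and we do not know the exact trade-off under pure privacy when only orthonormal bases are allowed. Our bounds do not match when $S$ is large and $M$ is close to $S$. Finally, a mechanism that knows the dictionary in advance lies outside our lower bounds, and it would be interesting to learn whether it too must pay for limited memory.

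---

## Appendix A. Proof of Lemma 1

Let $v$ be a unit vector. Then $\|B_{\mathcal P}v\|_2^2$ has mean one and is a sum of independent terms, $k$ for each $I\in\mathcal P$. Each term for $I$ has subexponential norm $O(\|v_I\|_2^2/k)$. The largest of these norms and the sum of their squares are both $O(1/k)$.

By Bernstein's inequality [23], the sum deviates from one by more than $1/4$ with probability at most $2e^{-ck}$. Take a union bound over a $\frac14$-net of the unit sphere of $V$ of size at most $9^r$. The norm of a symmetric quadratic form is at most twice its largest absolute value on such a net.

## Appendix B. Proof of Lemma 2

Fix $\Phi$ and the intrusion time $t_0$. For each block $I$, consider
$$\gamma_I+\sum_{t\in I,\ t\le t_0}a_t\Phi_t\qquad\text{and}\qquad\gamma'_I+\sum_{t\in I,\ t>t_0}a_t\Phi_t .$$
Rounding down commutes with integer shifts, so these vectors determine the state after step $t_0$ and all synopses.

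Together they have the form $Aa+\gamma$, where every column of $A$ has norm $\sqrt{hk}$ and $\gamma\sim\mathcal N(0,hk\sigma^2\,\mathrm{Id})$. For neighboring streams, the integer vectors $\lfloor TD\rfloor$ and $\lfloor TD'\rfloor$ are at $\ell_1$ distance at most $2T$.

With the second choice of noise, the $\ell_2$ sensitivity is at most $2T\sqrt{hk}$. The zCDP parameter is at most $2T^2/\sigma^2=\rho$.

With the first choice, it suffices to show that changing one integer $\lfloor TD[t]\rfloor$ by one changes probabilities by a factor at most $e^{7/\lambda}=e^{\epsilon/(2T)}$. Condition on the other $\eta_i$ and on the component of $\gamma$ orthogonal to the $t$-th column of $A$. What remains is that integer plus $\eta_t+\mathcal N(0,\sigma^2)$. This noise has density proportional to
$$f=(1-T^{-2})\varphi+T^{-2}\ell,\qquad\varphi(y)=e^{-y^2/(2\sigma^2)},\qquad\ell(y)=\sum_i\pi_i\varphi(y-i).$$

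Let $|y-y'|=1$. Shifting the index of summation gives $\ell(y')\le e^{1/\lambda}\ell(y)$. Keeping only the term where $i$ is $y'$ rounded toward zero gives $\ell(y')\ge e^{-|y'|/\lambda}/(6\lambda)$.

If $|y'|\le6\lambda\ln T$, then
$$\frac{\varphi(y')}{\varphi(y)}\le\exp\frac{2|y'|+1}{2\lambda^2\ln T}\le e^{7/\lambda},$$
so $f(y')\le e^{7/\lambda}f(y)$.

Otherwise, using $\lambda\le14T^2$,
$$\varphi(y')\le e^{-3|y'|/\lambda}\le T^{-12}e^{-|y'|/\lambda}\le6\lambda T^{-12}\ell(y')\le T^{-2}\ell(y')/\lambda .$$
Hence $f(y')\le(1+1/\lambda)T^{-2}\ell(y')\le e^{2/\lambda}f(y)$.

## Appendix C. Proof of Lemma 3

With probability at least $1-1/T$, all $\eta_i$ vanish. The data then contribute at most $T^4$ to any counter. The Gaussian variables have standard deviation at most $T^3$, so reduction modulo $T^5$ loses nothing, except with further probability $1/T$.

Write $B=B_{\mathcal P_t}$. Outside these events,
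$$y=BD_t+\nu Z+\zeta,\qquad\nu=\sigma\sqrt{2h}/T,$$
where $Z$ is standard Gaussian and independent of $\Phi$, and $\zeta$ is the rounding error. Rounding changes each counter of block $I$ by at most $|I|+2\le3|I|$. Thus $\|\zeta\|_2^2\le9\sum_I|I|^2/T^2\le9$.

There are at most $T^{2S}$ subspaces $V$ spanned by at most $2S$ atoms. Let $\Pi_V$ be the orthogonal projection onto $BV$. For large $C$, a union bound and Gaussian concentration show that, with probability at least $1-1/T$, the following hold for every such $V$:

- the conclusion of Lemma 1 holds on $V+\mathbb RD_t$;
- $\|\Pi_VZ\|_2=O(\sqrt{S\log T})$.

Let $x_0$ be a nearest point of $X_S(\Psi)$ to $D_t$, and choose $V$ containing $x_0$ and $D_t^*$. Optimality of $D_t^*$ gives
$$\|B(D_t^*-x_0)\|_2^2\le2\langle y-Bx_0,\,B(D_t^*-x_0)\rangle .$$
Therefore
$$\|B(D_t^*-x_0)\|_2\le2\|\Pi_V(y-Bx_0)\|_2\le2\|B(D_t-x_0)\|_2+O(\nu\sqrt{S\log T})+6 .$$
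Apply Lemma 1 on both sides, and use $\nu\ge1$ and the triangle inequality.

## Appendix D. Proof of Lemma 4

Since $h\ge2$, we have $g=M$. Let $I$ end at time $t$. Under $P_z$,
$$\mathsf I(Y_t;\,Y_1,\dots,Y_{t-1}\mid\omega)\le M\ln2 .$$
For short synopses, this is the bound on the entropy of $Y_t$. For small memory, it follows by data processing through the state kept after step $t-1$.

Let $J_1,\dots,J_b$ be the children in order, so that $\mathcal F_{J_{i+1}}^-=\mathcal F_{J_i}$. The chain rule and Pinsker's inequality give $\sum_{i<b}\mathbb E_z\Delta_{z,J_i}^2\le M$. Also $\Delta_{z,J_b}\le1$. By Cauchy–Schwarz, the average is at most $\sqrt{M/b}+1/b\le2g^{-9}$.

## Appendix E. Proof of Lemma 5

Fix a level-0 block $R$, and let $t$ be the last step of the level-$j$ block containing it. A *pattern* $v$ consists of one site from each of the $m$ groups of $R$. For any set $v$ of sites, put
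$$z\oplus v=z+2N\sum_{u\in v}\mathbf e_u .$$

**A dictionary for each $z$.** Split the groups into $S$ bundles of $m/S$ groups. For each bundle and each choice $v'$ of one site from each of its groups, take the atom $D_t(z\oplus v')-D_t(z)$. Add $D_t(z)$ to the atoms of the first bundle. There are $Sg^{m/S}\le S\sqrt T\le T$ atoms. For every pattern $v$, the vector $D_t(z\oplus v)$ is a sum of $S$ of them.

Apply the decoder for this dictionary. Let $\hat v(z)$ be the pattern whose vector is nearest to its output, with ties broken by a fixed rule. This is a function of $(\omega,Y_t)$.

Suppose the input is $D(z\oplus v)$ and decoding succeeds. The vectors of $v$ and $\hat v(z)$ are then within distance $2\alpha$. Each group in which the patterns differ contributes at least $2(wN)^2$ to the squared distance. So they differ in at most $2\alpha^2/(wN)^2\le m/50$ groups. The expected fraction of groups in which they agree is therefore at least $0.99\cdot0.98\ge0.97$.

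**The tests.** For $u\in R$, let $v'$ consist of one uniformly random site from each group of $R$ not containing $u$. Define
$$\psi_{x,u,j}=\Pr_{v'}\big[u\in\hat v(x\oplus v')\big].$$
For every $x$ and every transcript, these values sum to one over each group. This proves the first claim.

For the second, put $z=x\oplus v'$ and $v=v'\cup\{u\}$. Then $z\oplus v=x+2N\mathbf e_u$, because arithmetic is modulo $4N$. If $x$ is uniform and $u$ is uniform in a fixed group, then $(z,v)$ is uniform. Averaging over the groups and then over $R$ gives the bound $0.97$.

## Appendix F. Proof of Lemma 6

For a pair $(x,u)$, write $\mathbb E^-=\mathbb E_x$ and $\mathbb E^+=\mathbb E_{x+\mathbf e_u}$. They agree on $\mathcal G_{u,j}$-measurable variables, for which we write $\mathbb E$. Since $g^h\le T^{1/60}$ and $g\le T^{1/100}$, inequality (2) gives
$$\mathbb E^\pm f\le3\,\mathbb E^\mp f+g^{-20}\qquad(0\le f\le g^h).\tag{3}$$

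Choose versions of all conditional expectations of $\phi_{x,u,j}$ with values in $[1,g]$. Let $r_{x,u,j}$ be the ratio in the statement, and put $\kappa_{x,u,j}=(r_{x,u,j}-1)_+\le g$. Since $\ln r\le\kappa$, it suffices to prove
$$\sum_j\operatorname{avg}\mathbb E\,\kappa_{x,u,j}\le9 .$$

For $0\le j\le h$, we construct $\mathcal F_{I_j(u)}$-measurable weights $W^j_{x,u}\in[0,g^j]$ with two properties.

**(a)** $\mathbb E^-[W^j_{x,u}\mid\mathcal F^-_{I_j(u)}]\le1$.

**(b)** For every $z$, every level-$j$ block $I$ and every transcript, the *load*
$$\Lambda_{z,I}=\frac1{|I|}\sum_{u\in I}\big(W^j_{z,u}+W^j_{z-\mathbf e_u,u}\big)$$
is at most $6g$.

Start with $W^0=1$. Suppose level $j-1$ has been constructed. For a pair $(x,u)$, abbreviate
$$W=W^{j-1}_{x,u},\qquad J=I_{j-1}(u),\qquad I=I_j(u),\qquad\mathcal G=\mathcal F_J^-=\mathcal G_{u,j},$$
and drop the indices from $\phi$, $r$ and $\kappa$.

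Let $F_{z,J}$ be any nonnegative functions of the transcript, indexed by inputs and level-$(j-1)$ blocks. Substituting $z=x+\mathbf e_u$ in the second term below and using (b), we get
$$\operatorname{avg}\big(\mathbb E^-[WF_{x,J}]+\mathbb E^+[WF_{x+\mathbf e_u,J}]\big)=\operatorname*{avg}_{z,J}\mathbb E_z[\Lambda_{z,J}F_{z,J}]\le6g\operatorname*{avg}_{z,J}\mathbb E_zF_{z,J}.\tag{4}$$
Thus errors are magnified by only $6g$ on average, although a single weight may be as large as $g^{j-1}$.

**Step 1: reweighting.** Put $\chi=\phi/\mathbb E^-[\phi\mid\mathcal G]$ where $r\ge1$, and $\chi=1$ elsewhere. Then $\chi\in[0,g]$ is determined by $\mathcal G$ and $Y_I$, and
$$\mathbb E^-[\chi\mid\mathcal G]=1,\qquad\mathbb E^+[\chi\mid\mathcal G]=1+\kappa .$$
Let $V=W\chi$, and define $\xi^\pm$ by
$$\mathbb E^-[V\mid\mathcal G]=\mathbb E^-[W\mid\mathcal G]+\xi^-,\qquad\mathbb E^+[V\mid\mathcal G]=(1+\kappa)\,\mathbb E^+[W\mid\mathcal G]+\xi^+.\tag{5}$$
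Because $W$ is $\mathcal F_J$-measurable,
$$\xi^\pm=\mathbb E^\pm\Big[W\big(\mathbb E^\pm[\chi\mid\mathcal F_J]-\mathbb E^\pm[\chi\mid\mathcal G]\big)\,\Big|\,\mathcal G\Big].$$
The inner difference has absolute value at most $g\Delta_{x,J}$ for the minus sign, and at most $g\Delta_{x+\mathbf e_u,J}$ for the plus sign. By (4) and Lemma 4,
$$\operatorname{avg}\big(\mathbb E|\xi^-|+\mathbb E|\xi^+|\big)\le12g^{-7}.\tag{6}$$
If $h=1$, then $W=1$ and $\xi^\pm=0$, so (6) holds without Lemma 4.

**Step 2: large loads are rare.** Define the event
$$O_{z,I}=\Big\{\frac1b\sum_{J'\text{ child of }I}\Lambda_{z,J'}>6\Big\}\in\mathcal F_I .$$
Let $A=\{\mathbb E^+[W\mid\mathcal G]>3\}$, which belongs to $\mathcal G$. By (3) and (a),
$$\mathbb E\big(\mathbb E^+[W\mid\mathcal G]-3\big)_+=\mathbb E^+[W1_A]-3\Pr[A]\le g^{-20}.$$
Apply (a) to the terms $W^{j-1}_{z,u}$ of the load, and this estimate to the terms $W^{j-1}_{z-\mathbf e_u,u}$. For each child $J'$, we obtain
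$$\mathbb E_z[\Lambda_{z,J'}\mid\mathcal F^-_{J'}]\le4+\beta_{J'},\qquad\beta_{J'}\ge0,\qquad\mathbb E_z\beta_{J'}\le g^{-20}.$$

Under $P_z$, the variables $\Lambda_{z,J'}-\mathbb E_z[\Lambda_{z,J'}\mid\mathcal F^-_{J'}]$ are martingale differences bounded by $6g$. On $O_{z,I}$, either their average or the average of the $\beta_{J'}$ exceeds one. The inequalities of Chebyshev and Markov give
$$P_z(O_{z,I})\le36g^2/b+g^{-20}\le37g^{-18}.\tag{7}$$

**Step 3: truncation.** Define
$$W^j_{x,u}=\frac{V}{\max\{1,\mathbb E^-[V\mid\mathcal G]\}}\cdot1\big[\text{neither }O_{x,I}\text{ nor }O_{x+\mathbf e_u,I}\text{ occurs}\big].$$
This is $\mathcal F_I$-measurable, and $0\le W^j_{x,u}\le V\le g^j$. Property (a) holds because $\mathcal F_I^-\subseteq\mathcal G$. For (b), the new load $\Lambda_{z,I}$ is zero on $O_{z,I}$. Elsewhere it is at most $g$ times the average load of the children, hence at most $6g$.

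We now bound the mass removed. By (a) and (5), the division removes at most
$$\mathbb E\big(\mathbb E^-[V\mid\mathcal G]-1\big)_+\le\mathbb E|\xi^-|$$
from $\mathbb E^-V$. By (3), the indicator removes at most
$$\mathbb E^-[V1_{O_{x,I}}]+3\,\mathbb E^+[V1_{O_{x+\mathbf e_u,I}}]+g^{-20}.$$
Since $V\le gW$, inequalities (4) and (7) bound the average of this expression by $O(g^{-16})$. Together with (6), this gives the first estimate below. The second follows from the first by (3).
$$\operatorname{avg}\mathbb E^-[V-W^j_{x,u}]=O(g^{-7}),\qquad\operatorname{avg}\mathbb E^+[V-W^j_{x,u}]=O(g^{-7}).\tag{8}$$

**Step 4: adding the gains.** Put $\mu_j^\pm=\operatorname{avg}\mathbb E^\pm W^j_{x,u}$, so that $\mu_0^\pm=1$. By (5), (6) and (8),
$$\mu_j^-\ge\mu_{j-1}^--O(g^{-7}),\qquad\mu_j^+\ge\mu_{j-1}^++\operatorname{avg}\mathbb E^+[\kappa W]-O(g^{-7}).$$
As $h\le g$, the first inequality gives $1-\mu_j^-=O(g^{-6})$ for all $j$.

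The variable $\kappa\le g$ is $\mathcal G$-measurable, so (a) gives
$$\mathbb E^-[\kappa W]\ge\mathbb E\kappa-g(1-\mathbb E^-W).$$
Also $\kappa W\le g^h$, so (3) gives $\mathbb E^+[\kappa W]\ge\frac13(\mathbb E^-[\kappa W]-g^{-20})$. Hence
$$\mu_j^+\ge\mu_{j-1}^++\tfrac13\operatorname{avg}\mathbb E\,\kappa_{x,u,j}-O(g^{-5}).$$

Finally, $\mu_h^+\le3+g^{-20}$ by (3) and (a). Summing over $j$ yields
$$\sum_j\operatorname{avg}\mathbb E\,\kappa_{x,u,j}\le6+O(g^{-4})\le9 .$$

## Appendix G. Proof of Theorem 2

Suppose $\alpha\le wN\sqrt m/10$. Take the tests of Lemma 5, and put
$$\tau_{y,u,j}=1+(g-1)\psi_{y,u,j}\in[1,g].$$
For each $i=0,\dots,2N-1$, apply Lemma 6 with $\phi_{x,u,j}=\tau_{x-i\mathbf e_u,u,j}$, and substitute $y=x-i\mathbf e_u$ in the average.

All the laws $P_{y+i\mathbf e_u}$ agree on $\mathcal G_{u,j}$, so the sum over $i$ telescopes:
$$\sum_{j=1}^h\operatorname*{avg}_{y,u}\Big(\mathbb E\ln\mathbb E_{y+2N\mathbf e_u}[\tau_{y,u,j}\mid\mathcal G_{u,j}]-\mathbb E\ln\mathbb E_y[\tau_{y,u,j}\mid\mathcal G_{u,j}]\Big)\le18N .$$

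Concavity gives $\ln\tau\ge\psi\ln g$. By Jensen's inequality and Lemma 5, the first term has average at least $0.97\ln g$. The subtracted term has average at most $\ln(1+(g-1)/g)\le\ln2$. Using (1),
$$18N\ge h(0.97\ln g-\ln2)\ge\tfrac12h\log g\ge\frac{\log T}{240}.$$
This contradicts $N\le10^{-4}\log T$. Therefore
$$\alpha>\frac{wN\sqrt m}{10}=\Omega\!\left(\frac{\log T}\epsilon\sqrt{\frac{S\log T}{\log M}}\right).$$

## Appendix H. Proof of Theorem 3

Keep $g$, $b$ and $h$ from Section 6.1, and now set
$$w=\lfloor\rho^{-1/2}\rfloor,\quad Q=\lfloor T^{1/100}\rfloor,\quad S'=S-1,\quad m=\Big\lfloor\frac{h\log T}{10^4}\Big\rfloor,\quad n_0=S'mQ .$$
Each site is a single entry. For $x\in\{\pm1\}^n$, the stream $D(x)$ has the value $wx_u/2$ at site $u$. Here $x\oplus v$ means that the signs at the sites in $v$ are flipped.

Let $K_j(x,u)$ be the relative entropy of the law of $(\omega,Y_{I_j(u)})$ under $P_{x\oplus u}$ with respect to its law under $P_x$.

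**Privacy and compactness imply**
$$\sum_{j=1}^h\operatorname{avg}K_j(x,u)\le10.\tag{9}$$

Write $P^+=P_{x\oplus u}$ and $P^-=P_x$. Group privacy gives
$$\mathrm{KL}(P^+\|P^-)\le1,\qquad\mathbb E^-\big[(dP^+/dP^-)^2\big]\le e^2 .$$
For $h=1$, this proves (9) by data processing. Let $h\ge2$.

Let $L_j$ be the likelihood ratio of $P^+$ to $P^-$ on the $\sigma$-field generated by $\mathcal G_{u,j}$ and $Y_{I_j(u)}$. Put $\chi_j=\min(L_j,g)$ and $\Delta_j=\Delta_{x,I_{j-1}(u)}$. By data processing, $\mathbb E^+\ln L_j\ge K_j$ and $\mathbb E^+L_j\le e^2$. Since $\ln\chi_j\ge\ln L_j-L_j/g$,
$$\mathbb E^+\ln\chi_j\ge K_j-e^2/g .$$

The two laws agree on $\mathcal G_{u,j}$, so $\mathbb E^-[\chi_j\mid\mathcal G_{u,j}]\le1$. It follows that
$$\mathbb E^-[\chi_j\mid\mathcal F_{I_{j-1}(u)}]\le1+g\Delta_j .$$
By successive conditioning, $W=\prod_j\chi_j/(1+g\Delta_j)$ satisfies $\mathbb E^-W\le1$. Jensen's inequality then gives
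$$\mathbb E^+\ln W\le\mathrm{KL}(P^+\|P^-)+\ln\mathbb E^-W\le1 .$$

By Cauchy–Schwarz, $\mathbb E^+\Delta_j\le e\sqrt{\mathbb E^-\Delta_j}$. Averaging and using Lemma 4,
$$\sum_j\operatorname{avg}K_j\le1+he^2/g+hge\sqrt{2g^{-9}}\le10 .$$

**A family that is sparse in one orthonormal basis.** Fix a level-0 block $R$, and let $t$ be the last step of the level-$j$ block containing it. Divide $R$ into $S'$ bundles, each consisting of $m$ groups of $Q$ sites.

Let $\Gamma$ label the sites of each group bijectively by $[1,Q]$. For $q\in[1,Q]^{S'}$, let $v(q)$ contain the site labeled $q_s$ from every group of bundle $s$, for each $s$.

Fix $z$ and $\Gamma$. The length-$t$ prefixes of $z\oplus v(q)$ and $z\oplus v(q')$ have inner product
$$t-4m\,|\{s:q_s\ne q'_s\}| .$$
Since $t\ge n_0\ge\max(4mS',\,S'Q+1)$, we can choose orthonormal vectors $f_0$ and $f_{s,a}$ in $\mathbb R^t$ and form
$$\sqrt{t-4mS'}\,f_0+2\sqrt m\sum_{s=1}^{S'}f_{s,q_s}.$$
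These vectors have the same inner products. Two families in $\mathbb R^t$ with the same Gram matrix differ by an orthogonal map. Hence all the vectors $D_t(z\oplus v(q))$ are $S$-sparse in one orthonormal basis, which does not depend on $q$.

**Accuracy contradicts (9).** Suppose $\alpha\le w\sqrt{mS'}/10$. Draw $z$, $\Gamma$ and $q$ independently and uniformly, and run the mechanism on $D(z\oplus v(q))$. Decode in the basis above, and let $\hat q$ index the nearest member of the family.

Each bundle in which $\hat q$ and $q$ differ contributes $2mw^2$ to the squared distance between their vectors. On success, they therefore differ in at most $4\alpha^2/(2mw^2)\le S'/50$ bundles. The expected fraction of correct coordinates is at least $0.97$. The $q_s$ are independent, so Fano's inequality applied to each of them gives
$$\mathsf I(q;Y_t\mid z,\Gamma,\omega)\ge S'(0.97\ln Q-\ln2).$$

Let $v_1,\dots,v_{mS'}$ be the selected sites, one from each group. They are independent and uniform in their groups. Given $z$, the input depends on $(q,\Gamma)$ only through them. Therefore
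$$\mathsf I(q;Y_t\mid z,\Gamma,\omega)\le\mathsf I(v;Y_t\mid z,\omega)\le\sum_i\mathsf I(v_i;Y_t\mid z,v_{-i},\omega).$$

Mutual information is at most the expected relative entropy to any reference law. In the $i$-th term, take as reference the law on input $x=z\oplus v_{-i}$. This $x$ is uniform and independent of $v_i$. The sum is thus at most $mS'\operatorname{avg}_{x,\,u\in R}K_j(x,u)$.

Averaging over $R$, we obtain for every $j$
$$\operatorname{avg}K_j\ge\frac{0.97\ln Q-\ln2}{m}\ge\frac{\log T}{200m}\ge\frac{50}h,$$
which contradicts (9). Hence
$$\alpha>\frac{w\sqrt{mS'}}{10}=\Omega\!\left(\frac{\sqrt S\log T}{\sqrt{\rho\log M}}\right).$$
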